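\documentclass[11pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,float,algorithm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}

\title{Comparison sorting is harder than permuting:\\ instance optimality in external memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies comparison sorting of $n$ items in the external memory model with cache size $M$, block size $B$ and $M\ge B^2$.
For $B\ge\log n$, sorting has the same worst-case cost as moving the items into an order known in advance.
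We show that on individual inputs the two costs can be as far apart as possible.
For $2^{\sqrt{\log n\log\log n}}\le M\le\sqrt n$ we give a distribution on inputs, each of which can be permuted into order with $O(n/B)$ IOs, on which every comparison algorithm needs $\Omega(\frac nB\log_{M/B}n)$ IOs in expectation.
Conversely, for $B\ge\log^3 n$ we give a randomized comparison algorithm, with computation and bookkeeping free of charge, whose expected cost on every input is within a factor $O(\sqrt{\log n})$ of the cost of permuting that input.
Hence the best competitive ratio, maximized over caches with $B\ge\log^3n$, is $\sqrt{\log n}$ up to a factor $O(\sqrt{\log\log n})$.
\end{abstract}

\section{Introduction}

The subject of this paper is the cost of sorting one particular input in external memory.
The worst case was settled by Aggarwal and Vitter~\cite{AV88}.
With a cache of $M$ items and blocks of $B$ items, where $B^2\le M\le n$, comparison sorting takes $\Theta(\frac nB\log_{M/B}n)$ block transfers (\emph{IOs}).
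They also proved that for $B\ge\log n$ as many IOs are needed just to \emph{permute} indivisible items into an order that is known in advance.
So in the worst case one pays for moving the items, and finding their order costs nothing extra.

Many inputs are much cheaper than the worst case.
Comparison algorithms can take advantage of few inversions~\cite{BFM05} or of few distinct keys~\cite{AKL93}.
A less obvious example is the \emph{skew transposition} in the SquareSort algorithm of Kouck\'y and Mat\v{e}jka~\cite{KM24}, which turns $\sqrt n$ sorted columns into $\sqrt n$ buckets.
It may scatter each block over the whole array, yet $O(n/B)$ IOs suffice both to find it by comparisons and to carry it out.
Can comparisons always find a cheap way to sort when there is one?
Let $\OPT(\pi)$ be the number of IOs needed to sort an input $\pi$ whose order is known.
An algorithm that uses $O(\OPT(\pi))$ IOs on every $\pi$ is \emph{instance optimal}~\cite{FLN03,ABC17}.
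It would adapt to every kind of presortedness at once.

If one counts comparisons, such an algorithm cannot exist, because each of the $n!$ orders can be verified with $n-1$ comparisons.
For IOs there is no such obstacle.
When $B\ge\log n$, only $2^{O(TB\log M)}$ inputs have $\OPT(\pi)\le T$.
By a theorem of Fredman~\cite{Fre76}, $O(TB\log M)$ comparisons distinguish between them, and this is of the same order as the information that $T$ IOs can provide.
Nevertheless the answer is negative, by the largest possible margin.

\begin{theorem}[Informal]\label{t-main}
For every large $n$ there is a distribution on inputs with the following property.
Whenever $M\ge B^2$ and $2^{\sqrt{\log n\log\log n}}\le M\le\sqrt n$, every input in its support has $\OPT(\pi)=O(n/B)$, while every comparison algorithm uses $\Omega(\frac nB\log_{M/B}n)$ IOs in expectation.
\end{theorem}

The algorithm may be randomized, and it may know $M$, $B$ and the distribution.
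So for these caches no comparison algorithm has an asymptotically better competitive ratio than multiway MergeSort, FunnelSort~\cite{FLPR12} or SquareSort.
For all $B^2\le M\le\sqrt n$ we show that the ratio is $\Omega(\min\{\log M/\log\log M,\ \log_Mn\})$.
This rules out instance optimality whenever $M\to\infty$ and $M=n^{o(1)}$.

Our second result shows that Theorem~\ref{t-main} needs its lower bound on $M$, up to the factor $\sqrt{\log\log n}$ in the exponent.

\begin{theorem}[Informal]\label{t-upper-informal}
Let $B\ge\log^3n$ and $B^2\le M\le n$.
If computation and bookkeeping are free, there is a randomized comparison algorithm that sorts every input $\pi$ with $O(\sqrt{\log n}\cdot\OPT(\pi))$ IOs in expectation.
\end{theorem}

Thus the best competitive ratio, maximized over these $M$ and $B$, lies between $\Omega(\sqrt{\log n/\log\log n})$ and $O(\sqrt{\log n})$.
The algorithm of Theorem~\ref{t-upper-informal} depends on $M$ and $B$, and it is not computationally efficient.
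Its role is to show how much can be found out by comparisons.
For small caches our two bounds on the ratio do not meet.
However, for inputs that can be permuted in four passes, we get upper and lower bounds within a factor $O(\log\log M)$ of each other for all $B\ge\log^3n$ and $B^2\le M\le\sqrt n$.

Earlier lower bounds for special classes of inputs either bound the cost of moving the items~\cite{Flo72,AV88,CSW98} or convert a bound on comparisons into a bound on IOs~\cite{AV88,AKL93,BFM05}.
Both methods give only $\Omega(n/B)$ on our inputs.
Sorting is known to be harder than permuting when $B\log M$ is much smaller than $\log n$~\cite{AV88}, but we are not aware of an earlier separation for large blocks.
Brodal and Fagerberg~\cite{BF03} showed that a cache-oblivious algorithm cannot permute optimally. There the difficulty is that the cache is unknown.
Instance optimality with block transfers was studied for sampling problems by Narayanan et al.~\cite{NRTT24}.
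Li, Li and Liu~\cite{LLL26} recently used coding to sort integers below the comparison bound when the cache is not tall. In this paper all items are indivisible.

We borrow several ideas.
Our inputs are permuted by a radix sort that starts from a less significant field and ends with the skew transposition of~\cite{KM24}, an operation that also appears as the bucket transposition of Blelloch et al.~\cite{BGS10}.
The lower bound pushes items down a tree as they are compared, like the adversary of Borodin et al.~\cite{BGLY81}.
The new ingredient is that different columns of the input follow different sparse trees.
The algorithm guesses by posterior sampling, an idea of Thompson~\cite{Tho33}.
Its analysis combines Occam's razor~\cite{BEHW87} with the fact that a sequence of block addresses has a short description~\cite{AV88,FHLS19}.

\subsection{Instance-optimal analysis}

We work in the model of~\cite{AV88}.
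The cache holds at most $M$ items and is initially empty.
The external memory consists of blocks of $B$ items.
A \emph{read} copies one block into the cache, and a \emph{write} fills one block with up to $B$ cached items in any order.
Each is one IO.
Items can be dropped from the cache for free.
The input consists of $n$ distinct items in $\lceil n/B\rceil$ blocks, and they have to be written in sorted order into $\lceil n/B\rceil$ other blocks.
We name the items by their input positions, so an input $\pi$ is a linear order on the positions.

A \emph{schedule} is a fixed sequence of reads, writes and drops.
It is a schedule \emph{for} $\pi$ if it outputs the items in the order $\pi$.
We let $\OPT(\pi)$ be the least number of IOs in a schedule for $\pi$.
Clearly $\OPT(\pi)\ge\lceil n/B\rceil$.

A \emph{comparison algorithm} learns about $\pi$ only by comparing two distinct items that are both in the cache.
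Everything other than IOs is free.
In particular, the algorithm remembers the outcomes of all comparisons and the locations of all items.
The best \emph{competitive ratio} is
\[
\rho(n,M,B)=\inf_{A}\ \max_{\pi}\ \frac{\E[\text{number of IOs of $A$ on $\pi$}]}{\OPT(\pi)},
\]
where $A$ ranges over randomized comparison algorithms that are always correct.
For each $\pi$ some correct algorithm uses $O(\OPT(\pi))$ IOs on $\pi$: it runs the best schedule for $\pi$ on a copy of the input, checks the result, and calls MergeSort if the check fails.
So up to a constant factor, competing with $\OPT$ is the same as competing with all comparison algorithms.

Logarithms are binary unless a base is shown, $n$ is sufficiently large, and $3B\le M\le n$.
When the cache is \emph{tall}, that is $M\ge B^2$, we have $\log(M/B)=\Theta(\log M)$.
Multiway MergeSort then sorts any $x\le n$ items with $O(1+\frac xB\log_Mn)$ IOs~\cite{AV88}.

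\subsection{Routes of items within the external memory}

A schedule may create many copies of an item.
If we trace the output copy back to the input, we get an alternating sequence of reads and writes, which we call the \emph{route} of the item.
It starts with a read of an input block and ends with the last write to an output block.
A read on the route together with the next write on the route is a \emph{move}.
The item stays in the cache throughout a move.
A read lies on at most $B$ routes, so a schedule with $T$ IOs makes at most $BT$ moves in total.

\section{Our hard inputs}

As in SquareSort, we view the input as a square matrix stored by columns.
The key of an item is the triple (row, label, column), and keys are ordered lexicographically.
So the columns are already sorted, and what remains is to transpose the matrix and sort each row by labels.

Each column uses only a few labels.
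Someone who can see the labels can therefore split the columns into long runs, order the runs by label, and deal with the rows last.
A comparison algorithm cannot do this, since comparing items from different rows tells it nothing about their labels.
To learn the next symbol of a label, it has to bring the item together with another item that has the same row and the same preceding symbols.
We arrange for different columns to disagree about which symbols can come next.
Then the items in the cache soon run out of useful partners.

\subsection{Detailed description of the inputs}

The construction depends on an integer $L$ with $1\le L\le\sqrt{\log n}$. Set
\[
m=\lfloor\sqrt n\rfloor,\qquad \Delta=500L,\qquad R=\lfloor n^{1/(8L)}\rfloor,\qquad K=\Delta^L,\qquad \Sigma=[\Delta]\times[R],
\]
where $[k]=\{1,\dots,k\}$.
For large $n$ and all such $L$ we have
\begin{equation}\label{e-par}
R\ge\max\{2^{72},\,n^{1/(9L)}\},\qquad K\le n^{1/8},\qquad |\Sigma|^L\le n^{1/4}\le m/2.
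\end{equation}
Fix a linear order on $\Sigma$.
A \emph{label} is a string in $\Sigma^L$, and labels are ordered lexicographically.

For each column $v\in[m]$ and each string $u$ over $\Sigma$ of length less than $L$, we fix a set $\Gamma_v(u)\subseteq\Sigma$ of $\Delta$ symbols.
These sets are chosen in Section~\ref{s-trees}.
One step of the \emph{walk of column $v$} extends the current string $u$ by a uniformly random symbol of $\Gamma_v(u)$.
Starting from the empty string, $L$ steps of the walk produce one of $K$ possible labels.

The distribution $\DD_{n,L}$ is as follows.
For $z,v\in[m]$, the item at position $(v-1)m+z$ gets the key $(z,y,v)$, where the label $y$ is produced by the walk of column $v$.
The walks of different items are independent.
The last $n-m^2$ items are larger than all the others and are already in order.

\subsection{Permuting in four passes}

\begin{proposition}\label{p-permute}
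Let $\max\{B^2,4K^2\}\le M\le\sqrt n$.
For any choice of the sets $\Gamma_v(u)$, every input in the support of $\DD_{n,L}$ has a schedule with $O(n/B)$ IOs that moves each item at most four times.
\end{proposition}

\begin{proof}
Put $q=\lceil B/2\rceil$.
The cache has room for at least $\max\{2K,B,3\}$ blocks, which is at least $\max\{K,q\}+1$.
Also $B\le n^{1/4}$, so $mK\le n/B$ by~(\ref{e-par}).
The schedule makes four passes. Each pass writes to fresh blocks and writes each of them once.
\begin{enumerate}
\item Scan each column and split it into at most $K$ \emph{runs}, one for each label, using one buffer per run. Each run is sorted. The cost is $O(n/B+mK)$. Number the runs in increasing order of the pair (label, column).
\item Merge each group of $K$ consecutive runs. This gives at most $m$ sorted lists and costs $O(n/B+mK)$.
\item Merge each group of $q$ consecutive lists. This gives at most $2m/B+1$ sorted lists and costs $O(n/B+m)$.
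\item In each list the items of one row form a contiguous segment. For $z=1,\dots,m$, go through the lists in order and append their segments for row $z$ to the output. Finally append the last $n-m^2$ items. There are $O(n/B)$ segments, and a segment of $x$ items needs $O(1+x/B)$ reads. The cost is $O(n/B)$.
\end{enumerate}
Within a row, an item from an earlier list has a smaller pair (label, column) than an item from a later list.
Hence the output is sorted.
\end{proof}

The last two passes together are a skew transposition with the rows as buckets.
An ordinary program that can read the three fields of a key can find this schedule by itself.
It only has to sort the at most $mK$ descriptions of runs and keep one pointer per list, which takes $O(n/B)$ further IOs.
So the inputs are hard only because the keys are accessed by comparisons.

\section{Analysis of the hard inputs}

In this section we prove the following lower bound. It does not need a tall cache.

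\begin{theorem}\label{t-lower}
There is a constant $c>0$ such that for all large $n$ and all integers $1\le L\le\sqrt{\log n}$, the sets $\Gamma_v(u)$ can be chosen so that the following holds for all $3B\le M\le n$.
A randomized comparison algorithm that sorts an input drawn from $\DD_{n,L}$ with probability at least $1/2$ makes at least
\[
c\cdot\frac nB\cdot\min\{L,\ \log_Mn\}
\]
IOs in expectation.
\end{theorem}

We first choose the sets $\Gamma_v(u)$.
Then we bound how much an algorithm learns during $M/B$ IOs, and compare this with how much it has to learn.

\subsection{Choosing the trees}\label{s-trees}

Let $s\ge1$, let $u$ be a string of length at most $L-s$, and let $C\subseteq\Sigma^s$.
We say that $(u,C)$ \emph{catches} column $v$ if, with probability more than $1/2$, the string appended by $s$ steps of the walk of $v$ started at $u$ belongs to $C$.
A caught column stays caught when $C$ is enlarged.

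\begin{lemma}\label{l-trees}
The sets $\Gamma_v(u)$ can be chosen so that for all $s$, $u$ and $C$ as above with $1\le|C|\le R^{s/4}$, the pair $(u,C)$ catches at most $|C|-1$ columns.
\end{lemma}

\begin{proof}
Let $\Gamma_v(u)=\{(i,r_{v,u,i}):i\in[\Delta]\}$, where all $r_{v,u,i}$ are independent and uniform in $[R]$.
Fix $s$, $u$, $C$ and $v$.
For a string $x$, let $C_x$ be the set of members of $C$ that have $x$ as a prefix.
If $|x|<s$, call a symbol $a$ \emph{heavy at $x$} when $|C_{xa}|>|C_x|/\sqrt R$.
At most $\sqrt R$ symbols are heavy at $x$.

Spell out a member of $C$ symbol by symbol.
The size of $C_x$ falls from $|C|\le R^{s/4}$ to $1$, and each symbol that is not heavy divides it by at least $\sqrt R$.
So at least $s/2$ of the symbols are heavy.

For a fixed $x$, each of the $\Delta$ members of $\Gamma_v(ux)$ is heavy at $x$ with probability at most $R^{-1/2}$, independently of the others.
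By~(\ref{e-par}), more than $\Delta/4$ of them are heavy with probability at most
\[
2^{\Delta}R^{-\Delta/8}\le R^{-\Delta/9}\le n^{-6}.
\]
There are at most $n$ strings $x$.
If this event occurs for none of them, then $s$ steps of the walk from $u$ append at most $s/4$ heavy symbols in expectation.
By Markov's inequality they append a member of $C$ with probability at most $1/2$.
Hence $(u,C)$ catches $v$ with probability at most $n^{-5}$, and these events are independent for different columns.

There are at most $n$ pairs $(s,u)$, at most $n^k$ sets $C$ of size $k$, and at most $n^k$ sets of $k$ columns.
So the conclusion fails with probability at most $\sum_{k\ge1}n^{1+2k-5k}<1$.
\end{proof}

From now on the sets $\Gamma_v(u)$ are those of Lemma~\ref{l-trees}.
They do not depend on $M$ or $B$.

\subsection{Analysis of expected progress}

Given $M$, put
\[
s=\left\lceil\frac{4\log(2M)}{\log R}\right\rceil,\qquad D=\lfloor L/s\rfloor,
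\]
so that $2M\le R^{s/4}$.
In this subsection we assume $D\ge1$.
Cut the first $Ds$ symbols of each label into $D$ \emph{digits} of $s$ symbols.

We generate the labels while the algorithm runs.
Each item of the matrix sits at a \emph{node} $(z,u)$, where $z$ is its row and $u$ consists of its digits generated so far.
Under the prefix order the nodes form a forest of depth $D$ with one root for each row.
Initially every item sits at the root of its row.
A \emph{reveal} generates the next digit of one item, which takes the item to a child of its node.
Together with the last digit we also generate the remaining $L-Ds$ symbols of the label.

When the algorithm compares two items of the matrix, we repeat the following step for as long as it applies.
If one of the two sits at depth less than $D$, and its node is equal to or an ancestor of the node of the other, reveal a digit of that item.
(If both qualify, take the first.)
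At the end, either neither node is equal to or an ancestor of the other, or both labels are complete.
In both cases the outcome of the comparison is determined.
Comparisons involving the last $n-m^2$ items need no reveals.
Hence, given everything that happened earlier, a digit revealed at $(z,u)$ for an item of column $v$ is distributed as $s$ steps of the walk of $v$ from $u$.

Split the execution into \emph{phases} of $\lfloor M/B\rfloor$ consecutive IOs, the last of which may be shorter.
A comparison belongs to the phase of the preceding IO.

\begin{lemma}\label{l-progress}
Let $X$ be the number of reveals and $P$ the number of phases of a comparison algorithm run on $\DD_{n,L}$. Then $\E[X]\le12M\cdot\E[P]$.
\end{lemma}

\begin{proof}
During a phase, call an item \emph{active} if it was in the cache when the phase began or has been read since then.
At most $2M$ items become active.
Let $U$ be the forest formed by the current nodes of the active matrix items and all their ancestors.
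The forest $U$ only grows during the phase.
Its number of leaves never decreases and never exceeds $2M$.

Consider a reveal for an item of column $v$ at a node $(z,u)$.
Let $C\subseteq\Sigma^s$ be the set of digits that lead to children of $(z,u)$ in $U$ just before the reveal.
There are three types of reveals.

\emph{Type 1: $(u,C)$ catches $v$.}
Let $C^*\supseteq C$ be the corresponding set at the end of the phase.
Then $1\le|C^*|\le2M\le R^{s/4}$, and $(u,C^*)$ catches $v$.
The items that visit $(z,u)$ all lie in row $z$, so they come from different columns, and each has at most one reveal at this node.
By Lemma~\ref{l-trees}, the phase has at most $|C^*|-1$ reveals of type~1 at $(z,u)$.
In any forest, the sum over the inner nodes of the number of children minus one is at most the number of leaves.
So a phase has at most $2M$ reveals of type~1.

\emph{Type 2: $C$ is nonempty and $(u,C)$ does not catch $v$.}
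Given the past, the new digit lies outside $C$ with probability at least $1/2$.
In that case the number of leaves of $U$ increases by one, which can happen at most $2M$ times in a phase.
So the expected number of reveals of type~2 in the whole execution is at most $4M\cdot\E[P]$.

\emph{Type 3: $C$ is empty.}
The other item of the comparison is active, so it cannot sit strictly below $(z,u)$.
Hence it sits at $(z,u)$, and the very next reveal is for that item at the same node.
That reveal has type~1 or~2.
So type~3 accounts for at most half of all reveals.

Altogether $\E[X]\le2(2M+4M)\cdot\E[P]$.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{t-lower}]
Let $Q$ be the number of IOs of the algorithm.
A correct run writes the output, so
\begin{equation}\label{e-trivial}
\E[Q]\ge\frac n{2B}.
\end{equation}
Suppose that $D\ge1$.
Extend the algorithm by a scan of its output that compares every two neighboring items.
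This adds at most $\lceil n/B\rceil$ IOs.
Let $X$ and $P$ refer to the extended algorithm.

A row has $m$ items, and by~(\ref{e-par}) there are at most $m/2$ labels.
So at least $m^2/2$ items share both their row and their label with another item.
In a correct output each of them has a neighbor with the same row and label.
After the comparison with that neighbor, all $D$ of its digits have been revealed.
Thus $\E[X]\ge Dm^2/4$, and Lemma~\ref{l-progress} gives $\E[P]\ge Dm^2/(48M)$.

We have $Q+\lceil n/B\rceil\ge(P-1)\lfloor M/B\rfloor$, and hence $Q\ge PM/(2B)-3n/B$.
Therefore
\[
\E[Q]\ge\frac{Dm^2}{96B}-\frac{3n}B,
\]
which also holds when $D=0$.
Adding seven times~(\ref{e-trivial}) gives $\E[Q]=\Omega((D+1)n/B)$.
Finally, (\ref{e-par}) implies $s\le1+72L/\log_Mn$, so
\[
D+1\ge\frac Ls\ge\frac1{1/L+72/\log_Mn}\ge\frac{\min\{L,\log_Mn\}}{73}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-main}]
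Take $\DD_{n,L}$ with $L=\lfloor\frac12\sqrt{\log n/\log\log n}\rfloor$.
For large $n$,
\[
\log(4K^2)=2+2L\log(500L)\le\sqrt{\log n\log\log n}\le\log M,
\]
so Proposition~\ref{p-permute} applies.
Moreover $\log_Mn\le\sqrt{\log n/\log\log n}=O(L)$.
Hence Theorem~\ref{t-lower} gives $\Omega(\frac nB\log_Mn)$ IOs, and $\log_Mn=\Theta(\log_{M/B}n)$.
\end{proof}

\begin{corollary}\label{c-ratio}
If $\max\{B^2,16\}\le M\le\sqrt n$, then
\[
\rho(n,M,B)=\Omega\left(\min\left\{\frac{\log M}{\log\log M},\ \log_Mn\right\}\right).
\]
If in addition $\log M\ge\sqrt{\log n\log\log n}$, then $\rho(n,M,B)=\Theta(\log_Mn)$.
\end{corollary}

\begin{proof}
For $M<4\cdot500^2$ the first bound holds because $\rho\ge1$.
Otherwise let $L$ be the largest integer with $L\le\sqrt{\log n}$ and $4(500L)^{2L}\le M$.
Then $L=\Omega(\min\{\sqrt{\log n},\ \log M/\log\log M\})$.
Proposition~\ref{p-permute} and Theorem~\ref{t-lower} give $\rho=\Omega(\min\{L,\log_Mn\})$.
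The term $\sqrt{\log n}$ can be left out, because $\min\{\log M,\log_Mn\}\le\sqrt{\log n}$.
In the second claim, the lower bound is Theorem~\ref{t-main}, and MergeSort gives the upper bound.
\end{proof}

\section{Our algorithm}

We now turn to the upper bound.
For the rest of the paper $B\ge\log^3n$ and $B^2\le M\le n$.

Suppose that the input comes from a known distribution on cheap inputs.
Our algorithm, which we call GuessSort, repeatedly guesses the entire order.
It draws the guess from the distribution conditioned on all comparisons made so far, and it permutes the items according to the guess.
This is cheap, because the guess is itself a cheap input.
One scan then tells each item whether it was placed too low, too high or about right.
So one round advances $n$ randomized binary searches at once.
We will show that most items have few plausible destinations, which makes their searches short.

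\subsection{Detailed description of GuessSort}

Let $T$ and $\lambda\ge1$ be integers with $\lceil n/B\rceil\le T\le n$, and let $w\ge0$.
Let $\PP(T,\lambda,w)$ be the set of inputs that have a schedule with at most $T$ IOs in which at most $w$ items are moved more than $\lambda$ times.
Fix one such schedule for each of these inputs.
GuessSort is given a distribution $\mu$ on $\PP(T,\lambda,w)$.

The algorithm selects some items as \emph{pivots}.
The \emph{bucket} $\beta(e)$ of an item $e$ is the number of pivots smaller than $e$.
The \emph{history} consists of the random choices made so far and the outcomes of all comparisons.
If no input in the support of $\mu$ agrees with the history, the algorithm abandons its work and calls MergeSort.

\begin{algorithm}[H]
\caption{GuessSort for a distribution $\mu$ on $\PP(T,\lambda,w)$}
\begin{enumerate}
\item Make each item a pivot independently with probability $1/\log n$. Independently of this, draw $N=\lceil n/\log n\rceil$ \emph{sample items} uniformly with repetition. Copy the pivots and the sample items and sort them together.
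\item Perform $r=\lceil24\lambda\log M\rceil$ rounds of the following.
\begin{enumerate}
\item Draw $\sigma$ from $\mu$ conditioned on the history.
\item Run the schedule for $\sigma$ on a copy of the input. The \emph{guess} $g(e)$ is the number of pivots that precede $e$ in the resulting array.
\item Scan this array along with the sorted pivots. Compare each $e$ with the pivots of ranks $g(e)$ and $g(e)+1$, when they exist and differ from $e$. This shows whether $\beta(e)$ is less than, equal to or greater than $g(e)$.
\end{enumerate}
\item In the last array, the items with $g(e)=\beta(e)$ appear grouped by bucket. If some group has more than $B$ items, sort the whole input by MergeSort. Otherwise sort the groups in one scan, sort the remaining items by MergeSort, and merge the two lists.
\end{enumerate}
\end{algorithm}

The algorithm is correct on every input.
We say that $e$ is \emph{found} once some round has $g(e)=\beta(e)$.
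From then on the history determines $\beta(e)$, so all later guesses for $e$ are right.
Thus the remaining items in Step~3 are exactly those that were never found.

\section{Analysis of GuessSort}

We will prove the following theorem. Its first part is Theorem~\ref{t-upper-informal}.

\begin{theorem}\label{t-upper}
Let $B\ge\log^3n$ and $B^2\le M\le n$.
\begin{enumerate}
\item[(a)] $\rho(n,M,B)=O(\sqrt{\log n})$.
\item[(b)] For all positive integers $T$ and $t$ there is a randomized comparison algorithm that is always correct and has the following property. If the input has a schedule with at most $T$ IOs that moves each item at most $t$ times, the algorithm uses $O(Tt\log M)$ IOs in expectation.
\end{enumerate}
\end{theorem}

By part~(b) and MergeSort, inputs that have four-pass schedules with $O(n/B)$ IOs can be sorted with $O(\frac nB\min\{\log M,\log_Mn\})$ IOs.
The inputs used in Corollary~\ref{c-ratio} are of this kind, so this bound is tight up to a factor $O(\log\log M)$.

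\subsection{Establishing short lists of buckets}

A \emph{hypothesis} $H$ assigns to each item $e$ a list $H(e)$ of at most $M^{3\lambda}$ bucket numbers.
It \emph{misses} $e$ if $\beta(e)\notin H(e)$.
Hypotheses are used only in the analysis.

\begin{lemma}\label{l-hyp}
There is a set $\HH$ of $2^{O(T\log n)}$ hypotheses such that, for every input in $\PP(T,\lambda,w)$ and every set of pivots, some $H\in\HH$ misses at most $w+T$ items.
\end{lemma}

\begin{proof}
Take the schedule of the input.
Call a read \emph{used} if it lies on some route.
Its \emph{origin} is the last earlier write to the block being read, or the input block itself if there is no such write.
Make a record of the following:
\begin{itemize}
\item which IOs are writes and which are used reads, and the origin of each used read;
\item for each output block, the last write to it and the number of pivots in earlier output blocks.
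\end{itemize}
The record consists of $O(T)$ numbers of $O(\log n)$ bits each.
Let $\HH$ contain one hypothesis for each record that can arise, defined as follows.

For an item $e$, start at its input block.
Go to a used read with this origin, then to a write among the next $M$ IOs, then to a used read whose origin is that write, and so on, for at most $\lambda$ writes.
Consider all such chains.
Whenever a chain ends with the last write to an output block, and $j$ pivots lie in earlier output blocks, put $j,j+1,\dots,j+B-1$ into $H(e)$.

An origin holds at most $B$ items, and the route of each item leaves it at most once.
So it is the origin of at most $B$ used reads.
Hence there are at most $\sum_{i=1}^{\lambda}(BM)^i\le2(BM)^\lambda$ chains, and $|H(e)|\le2B(BM)^\lambda\le M^{3\lambda}$.

If $H$ misses $e$, then the route of $e$ is not one of the chains.
So either $e$ is moved more than $\lambda$ times, or one of its moves lasts more than $M$ IOs.
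At most $w$ items are of the first kind.
The cache holds at most $M$ items after each of the at most $T$ IOs, so at most $T$ items are of the second kind.
\end{proof}

After Step~1 the buckets of the sample items are known.
Let $\widehat H\in\HH$ be a hypothesis that misses the fewest sample items, counted with repetition, with ties broken in a fixed way.
Then $\widehat H$ is determined by the history after Step~1.

\begin{lemma}\label{l-occam}
For every input in $\PP(T,\lambda,w)$, the expected number of items missed by $\widehat H$ is at most $2w+O(T\log^2n)$.
\end{lemma}

\begin{proof}
Fix the pivots.
Let $p_H$ be the fraction of all items missed by $H$, and let $Y_H$ be the number of sample items missed by $H$.
Then $\E[2^{-Y_H}]=(1-p_H/2)^N\le2^{-Np_H/2}$.
Summing over $H$ gives
\[
\E\Big[\max_{H\in\HH}2^{Np_H/2-Y_H}\Big]\le|\HH|.
\]
By Jensen's inequality, $\E[Np_{\widehat H}/2-Y_{\widehat H}]\le\log|\HH|$.
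Also $\E[Y_{\widehat H}]\le\min_H\E[Y_H]\le N(w+T)/n$ by Lemma~\ref{l-hyp}.
Therefore
\[
\E[n\,p_{\widehat H}]\le2(w+T)+\frac{2n}N\log|\HH|=2w+O(T\log^2n).\qedhere
\]
\end{proof}

\subsection{Analysis of the rounds}

The guesses for different items may be strongly correlated.
This does no harm, because we can follow one item at a time using a concave potential.

\begin{lemma}\label{l-search}
Let the input be drawn from $\mu$, and condition on any history after Step~1.
For every item $e$ and every number $j$,
\[
\Pr[\beta(e)=j\text{ and $e$ is not found in $r$ rounds}]\le(7/8)^r.
\]
\end{lemma}

\begin{proof}
Let $p_i$ be the distribution of $\beta(e)$ given the history after $i$ rounds.
Put $\Psi_i=0$ if $e$ is found in the first $i$ rounds, and $\Psi_i=\sqrt{p_i(j)}$ otherwise.
The probability in the lemma equals $\E[\Psi_r^2]\le\E[\Psi_r]$, and $\Psi_0\le1$.
So it suffices to show that, given the history after $i$ rounds, the expectation of $\Psi_{i+1}$ is at most $\frac78\Psi_i$.

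This is clear if $\Psi_i=0$.
Otherwise write $p=p_i$ and
\[
a(g)=\sum_{k<g}p(k),\qquad b(g)=\sum_{k>g}p(k).
\]
Given the history, the next $\sigma$ is independent of the input and has the same distribution.
In particular the guess $g=g(e)$ has distribution $p$.
Fix $\sigma$.

If $g=j$, then the round either finds $e$ or excludes $j$, so $\Psi_{i+1}=0$.
If $g>j$, then $\Psi_{i+1}=0$ unless the round shows that $\beta(e)<g$.
This event has probability $a(g)$, and given this event the expectation of $p_{i+1}(j)$ is $p(j)/a(g)$.
By concavity of the square root, the expectation of $\Psi_{i+1}$ is at most $a(g)\sqrt{p(j)/a(g)}=\Psi_i\sqrt{a(g)}$.
If $g<j$, the same argument gives the bound $\Psi_i\sqrt{b(g)}$.

It remains to average over $g$.
Put $\alpha=a(j)$.
The intervals $[a(g),a(g)+p(g))$ for $g>j$ are disjoint and lie in $[\alpha,1]$.
The intervals $[b(g),b(g)+p(g))$ for $g<j$ are disjoint and lie in $[1-\alpha,1]$.
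Hence
\begin{align*}
\sum_{g>j}p(g)\sqrt{a(g)}+\sum_{g<j}p(g)\sqrt{b(g)}
&\le\int_\alpha^1\sqrt x\,dx+\int_{1-\alpha}^1\sqrt x\,dx\\
&=\frac23\left(2-\alpha^{3/2}-(1-\alpha)^{3/2}\right)
\le\frac23\left(2-\frac1{\sqrt2}\right)<\frac78.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of the upper bound}

We first add up the costs and remove the dependence on $\mu$.

\begin{lemma}\label{l-class}
There is a randomized comparison algorithm that is correct on all inputs and, on each input in $\PP(T,\lambda,w)$, uses
\[
O\left(T\lambda\log M+\frac wB\log_Mn\right)
\]
IOs in expectation.
\end{lemma}

\begin{proof}
Consider GuessSort on an input drawn from $\mu$.
Step~1 scans the input and sorts $O(n/\log n)$ items in expectation, which costs $O(n/B)=O(T)$.
Each round costs $O(T)$, since the guesses are nondecreasing along the array scanned in Step~2(c).
So Step~2 costs $O(T\lambda\log M)$.

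A bucket with more than $B$ items contains $B$ items of consecutive ranks, none of which is a pivot.
Such a bucket exists with probability at most $n(1-1/\log n)^B\le1/n$.
So the first case of Step~3 contributes $O(1)$ to the expected cost.

An item $e$ that is never found is either missed by $\widehat H$ or has $\beta(e)\in\widehat H(e)$.
The list $\widehat H(e)$ is determined by the history after Step~1, so we may sum Lemma~\ref{l-search} over its members.
Since $(7/8)^6<1/2$, the probability that $e$ is never found and $\beta(e)\in\widehat H(e)$ is at most
\[
M^{3\lambda}(7/8)^r\le M^{3\lambda}M^{-4\lambda}\le1/M.
\]
With Lemma~\ref{l-occam} and $n/M\le T$, the expected number of items that are never found is $2w+O(T\log^2n)$.
As $B\ge\log^3n$, sorting them costs $O(\frac wB\log_Mn+T)$ in expectation.
The rest of Step~3 costs $O(n/B)$.

So for every $\mu$, after fixing the random choices suitably, some correct deterministic algorithm meets the claimed bound on average over $\mu$.
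The worst-case cost of GuessSort is bounded independently of $\mu$.
Hence these deterministic algorithms have only finitely many different vectors of costs on $\PP(T,\lambda,w)$.
By the minimax theorem for finite games, some distribution on them meets the bound in expectation on every input in $\PP(T,\lambda,w)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-upper}]
For~(b), use MergeSort if $T>n$ or if no input qualifies.
Otherwise apply Lemma~\ref{l-class} with $\lambda=t$ and $w=0$.

For~(a), MergeSort suffices when $\log M\ge\sqrt{\log n}$.
Otherwise put $\lambda=\lceil\sqrt{\log n}/\log M\rceil$, so that
\[
\sqrt{\log n}\le\lambda\log M\le2\sqrt{\log n}.
\]
A schedule with $T$ IOs makes at most $BT$ moves.
So every input with $\OPT(\pi)\le T$ belongs to $\PP(T,\lambda,BT/\lambda)$.
For $\lceil n/B\rceil\le T\le n$, Lemma~\ref{l-class} gives an algorithm $A_T$ whose expected cost on each such input is
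\[
O\left(T\lambda\log M+\frac{T\log n}{\lambda\log M}\right).
\]
This is at most $c'T\sqrt{\log n}$ for an absolute constant $c'$.

Try $T=2^i\lceil n/B\rceil$ for $i=0,1,2,\dots$ in turn.
In each attempt run $A_T$ with fresh randomness on a copy of the input, and stop it after $4c'T\sqrt{\log n}$ IOs.
Finish when an attempt completes.
If $T$ exceeds $n$, call MergeSort, which costs $O(n)$.
Once $T\ge\OPT(\pi)$, each attempt fails with probability at most $1/4$ by Markov's inequality, while the cost bound only doubles from one attempt to the next.
The expected total cost is therefore $O(\sqrt{\log n}\cdot\OPT(\pi))$.
\end{proof}

\end{document}
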